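# A Short Derivation of the Large Sample Properties of Latin Hypercube Sampling

Claude

*Autonomous unpublished manuscript*

Stein (1987) found the asymptotic variance of the mean of a Latin hypercube sample for any square integrable function of a fixed number of independent inputs. A short proof is given under the same conditions. Two sample points behave like two independent points conditioned to share no stratum, so their covariance can be computed on the complementary event. One application of the Cauchy–Schwarz inequality to that event reduces the problem to continuous functions. Neither an expansion of the joint density nor an analysis of variance decomposition is needed. Asymptotic normality, again assuming only a second moment, is then deduced from the variance formula and the classical central limit theorem.

KEY WORDS: Variance reduction; Conditioning; Additive approximation; Ranks; Central limit theorem.

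## 1. INTRODUCTION

Consider a computer model whose output $h(\mathbf X)$ is determined by a random input $\mathbf X=(X_1,\ldots,X_K)$. The inputs might be the dimensions and material constants of a manufactured beam, and the output its deflection under load. To estimate $Eh=Eh(\mathbf X)$, we run the model at $N$ points and form

$$\bar h=N^{-1}\sum_{j=1}^N h(\mathbf X_j).$$

When runs are expensive, the points are often chosen by Latin hypercube sampling (McKay, Beckman, and Conover 1979). The main theorem of Stein (1987) says what this choice achieves. If the inputs are independent, $K$ is fixed, and $Eh^2<\infty$, then the additive part of $h$ contributes nothing to $\operatorname{var}\bar h$ at order $N^{-1}$. The rest contributes what it would under simple random sampling.

My purpose is to give a simpler proof of that theorem. Section 2 recalls the sampling scheme. In Section 3, I state the theorem and explain the idea of the proof. I also state the central limit theorem that follows from it. In Section 4, I compare the arguments with earlier ones. Appendix A contains the proofs, which use no previous result on Latin hypercube sampling. Appendix B, on which nothing else depends, applies the same idea to a second-order expansion that Stein stated without proof.

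## 2. LATIN HYPERCUBE SAMPLING

Throughout, $K$ is fixed and $N\ge2$. The components of $\mathbf X$ are independent, with arbitrary distribution functions $F_1,\ldots,F_K$ and joint distribution $F$.

For each $k$, let $(p_{1k},\ldots,p_{Nk})$ be a uniformly chosen permutation of $1,\ldots,N$. Let the variables $\xi_{jk}$ be uniform on $(0,1)$, and take all the permutations and uniform variables to be mutually independent. The Latin hypercube sample $\mathbf X_1,\ldots,\mathbf X_N$ has components

$$X_{jk}=F_k^{-1}\big((p_{jk}-1+\xi_{jk})/N\big),\tag{1}$$

where $F_k^{-1}$ is the quantile function. I call the intervals $[(i-1)/N,i/N)$ *strata*, and I usually suppress dependence on $N$.

Each $\mathbf X_j$ has distribution $F$, and the points are exchangeable. Hence $\bar h$ is unbiased and

$$N\operatorname{var}\bar h=\operatorname{var}h(\mathbf X)+(N-1)\operatorname{cov}(h(\mathbf X_1),h(\mathbf X_2)).\tag{2}$$

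## 3. THE ASYMPTOTIC VARIANCE AND DISTRIBUTION

By (2), we need the covariance to order $N^{-1}$. Write $g_k(x)=E[h(\mathbf X)\mid X_k=x]$.

**Theorem 1** (Stein 1987). *If $Eh^2<\infty$, then as $N\to\infty$,*

$$N\operatorname{cov}(h(\mathbf X_1),h(\mathbf X_2))\longrightarrow K(Eh)^2-\sum_{k=1}^K\int g_k^2\,dF_k=-\sum_{k=1}^K\operatorname{var}g_k(X_k).$$

The proof is in Appendix A. To see the idea, take uniform inputs and $Eh=0$, and say that two points *collide* if they share a stratum in some coordinate. For independent points $\mathbf U$ and $\mathbf V$, the product $h(\mathbf U)h(\mathbf V)$ has mean zero. Latin hypercube sampling discards the colliding pairs, so the pairs it keeps contribute the negative of what the discarded pairs contribute. A collision in coordinate $k$ has probability $1/N$ and makes $U_k$ and $V_k$ nearly equal, so it contributes about $N^{-1}\int g_k^2$. Moreover, the occurrence of a collision says nothing about either point taken alone. This last fact is what lets us treat all square integrable functions at once.

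Now let

$$r(\mathbf x)=h(\mathbf x)-Eh-\sum_{k=1}^K\{g_k(x_k)-Eh\}$$

be the residual of $h$ after its additive part is removed.

**Corollary 1** (Stein 1987). *If $Eh^2<\infty$, then $N\operatorname{var}\bar h\to\int r^2\,dF$.*

Thus $\bar h$ has the same asymptotic variance as an average of independent residuals. It can in fact be approximated by such an average.

**Theorem 2.** *If $Eh^2<\infty$, then for each $N$ the Latin hypercube sample can be constructed together with independent vectors $\mathbf Y_1,\ldots,\mathbf Y_N$, each with distribution $F$, so that*

$$E\Big[N^{1/2}(\bar h-Eh)-N^{-1/2}\sum_{j=1}^N r(\mathbf Y_j)\Big]^2\longrightarrow0.\tag{3}$$

*Consequently, $N^{1/2}(\bar h-Eh)$ converges in distribution to the normal law with mean $0$ and variance $\int r^2\,dF$.*

A normal law with variance zero is understood as a point mass. Theorem 2 contains Stein's theorem 2, which assumes a fourth moment.

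## 4. COMPARISON WITH EARLIER PROOFS

The closest argument is Stein's own, which also starts from the distribution of two sample points given by McKay et al. (1979). Stein multiplied out the $K$ factors of the joint density, retained $K+1$ of the $2^K$ terms, and evaluated their limit by Riemann sums. For a general square integrable function, this calls for two further arguments. One must bound the discarded terms, whose order he stated without proof. One must also establish the limit without Riemann integrability, for which he referred to unpublished details.

Here the collision event is bounded as a whole, and the single inequality (A.2) replaces both arguments. The step corresponding to Stein's truncation is then needed only for bounded functions, where it amounts to comparing $1-(1-1/N)^K$ with $K/N$.

The other proof that I know uses the functional analysis of variance, as in Owen (1994, 1997); He (2026) gave a recent treatment for general designs. One constructs the $2^K$ orthogonal components of $h$ and shows that distinct components remain uncorrelated across sample points. One then computes the covariance of each component in terms of its averages over cells, and proves that the cell averages converge in mean square.

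The present proof dispenses with the decomposition and the calculations for its components. It keeps only a standard approximation by continuous functions. Some such step is to be expected, because for $K=1$ Theorem 1 is equivalent to the convergence of cell averages. The decomposition does give more information at finite $N$, such as the bound $\operatorname{var}\bar h\le\operatorname{var}h(\mathbf X)/(N-1)$ of Owen (1997), which I do not recover.

For asymptotic normality, Stein appealed to a limit theorem for exchangeable variables (Weber 1980). Owen (1992) treated bounded functions by the method of moments, and Loh (1996) obtained a Berry–Esseen-type bound under a third moment condition. Aistleitner, Hofer, and Tichy (2013) used the empirical copula process for functions of bounded variation, allowing dependent inputs. Normality under a second moment can also be deduced from Owen's theorem by truncation, so the gain here lies in the proof. It uses no moments beyond the second and no limit theorem for dependent variables.

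Two ideas in that proof are borrowed. The construction of a Latin hypercube sample from the ranks of an independent sample, with the binomial argument that corresponding points are close, is from Stein (1987, sec. 5 and app. C). Comparing a rank statistic in mean square with a sum of independent terms, and projecting that sum on the ranks, is the method of Hájek (1961) and Hájek and Šidák (1967). I observe that the variance calculation already supplies the estimates this method needs, for every $K$.

## 5. CONCLUSIONS

The asymptotic variance reduction from Latin hypercube sampling is the contribution of the pairs of points that the scheme excludes. Computing this contribution directly proves Stein's theorem under its original assumptions, and one projection turns the result into a central limit theorem. The arguments require independent inputs and fixed $K$, and they give no rate for the normal approximation.

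## APPENDIX A: PROOFS OF THE THEOREMS

By (1), replacing $h$ with $h(F_1^{-1}(u_1),\ldots,F_K^{-1}(u_K))$ reduces every statement to the case of uniform inputs on $[0,1]^K$. Subtracting a constant from $h$ changes no variance or covariance, and it does not change $r$. So assume that the inputs are uniform and $Eh=0$.

Write $\|\cdot\|$ for the $L^2$ norm of a function or random variable. For $f\in L^2([0,1]^K)$, let $f_k$ be the integral of $f$ over all coordinates except the $k$th. Then $h_k=g_k$, and $\|f_k\|\le\|f\|$ by Jensen's inequality.

*Proof of Theorem 1.* Let $\mathbf U$ and $\mathbf V$ be independent and uniform on the cube. Let $A_k$ be the event that $U_k$ and $V_k$ lie in the same stratum, and put $A=\bigcup_kA_k$. Then $q=\Pr(A)=1-(1-1/N)^K$ satisfies $Nq\le K$ and $Nq\to K$. Define the symmetric bilinear forms

$$Q_N(f,\phi)=N\,E[f(\mathbf U)\phi(\mathbf V)1_A],\qquad Q(f,\phi)=\sum_k\int_0^1f_k\phi_k.$$

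Given $A^c$, each pair $(U_k,V_k)$ is uniform on the pairs of numbers in different strata, independently over $k$. By (1), this is the distribution of $(\mathbf X_1,\mathbf X_2)$. Since $E[h(\mathbf U)h(\mathbf V)]=0$,

$$(1-q)\,N\operatorname{cov}(h(\mathbf X_1),h(\mathbf X_2))=-Q_N(h,h).\tag{A.1}$$

It therefore suffices to show that $Q_N(h,h)\to Q(h,h)$.

Because $\Pr(A\mid\mathbf U)=\Pr(A\mid\mathbf V)=q$, the Cauchy–Schwarz inequality gives

$$|Q_N(f,\phi)|\le N\,\|f(\mathbf U)1_A\|\,\|\phi(\mathbf V)1_A\|=Nq\,\|f\|\,\|\phi\|\le K\|f\|\,\|\phi\|.\tag{A.2}$$

The final bound holds for $Q$ as well. Replacing $h$ by $f$ thus changes each of $Q_N(h,h)$ and $Q(h,h)$ by at most $K\|h-f\|\,\|h+f\|$, for every $N$. Continuous functions are dense in $L^2$, so we need only prove $Q_N(f,f)\to Q(f,f)$ for $f$ continuous on the closed cube.

Such an $f$ is bounded, and $\sum_k1_{A_k}-1_A$ is nonnegative with mean $K/N-q=o(1/N)$. Hence

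$$Q_N(f,f)=\sum_kN\,E[f(\mathbf U)f(\mathbf V)1_{A_k}]+o(1)=\sum_kE[f_k(U_k)f_k(V_k)\mid A_k]+o(1),$$

where the second equality comes from integrating out the other coordinates and using $\Pr(A_k)=1/N$. Given $A_k$, the variable $U_k$ is uniform and $|U_k-V_k|\le1/N$. Since $f_k$ is bounded and uniformly continuous, the $k$th term tends to $\int f_k^2$. ∎

*Proof of Corollary 1.* The variables $g_k(U_k)$ are independent with mean zero, and $E[h(\mathbf U)g_k(U_k)]=\|g_k\|^2$. Hence $\|r\|^2=\|h\|^2-\sum_k\|g_k\|^2$. By Theorem 1, this is the limit of (2). ∎

*Proof of Theorem 2.* Put $S_Nf=N^{-1/2}\sum_j\{f(\mathbf X_j)-\int f\}$. Apply (2), (A.1), and (A.2) to $f-\int f$. Since $1-q\ge2^{-K}$, we obtain

$$\|S_Nf\|\le C\|f\|,\qquad C^2=1+K2^K.\tag{A.3}$$

Take independent uniform points $\mathbf Y_1,\ldots,\mathbf Y_N$, independent of the $\xi_{jk}$, and let $p_{jk}$ be the rank of $Y_{jk}$ among $Y_{1k},\ldots,Y_{Nk}$. By symmetry, the ranks form independent uniform permutations that are independent of the order statistics. Thus (1) defines a Latin hypercube sample.

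The coordinates of $\mathbf Y_j$ are the order statistics with indices $p_{j1},\ldots,p_{jK}$. These indices are determined by $\mathbf X_j$, and the order statistics are independent of the entire Latin hypercube sample. Therefore, for $f\in L^2$ and every $j$,

$$E[f(\mathbf Y_j)\mid\mathbf X_1,\ldots,\mathbf X_N]=B_Nf(\mathbf X_j),\quad\text{where } B_Nf(\mathbf x)=E[f(\mathbf Y_1)\mid\mathbf X_1=\mathbf x].\tag{A.4}$$

The linear map $B_N$ preserves integrals and satisfies $\|B_Nf\|\le\|f\|$.

Given $Y_{1k}=y$, the count $p_{1k}-1$ is binomial with parameters $N-1$ and $y$. So $\mathbf X_1-\mathbf Y_1\to0$ in probability. For continuous $f$, it follows that

$$\|B_Nf-f\|\le\|f(\mathbf Y_1)-f(\mathbf X_1)\|\to0.$$

Since the $B_N$ are contractions, density gives $\|B_Nf-f\|\to0$ for every $f\in L^2$.

Now let $T_N=N^{-1/2}\sum_jr(\mathbf Y_j)$ and $\hat T_N=E[T_N\mid\mathbf X_1,\ldots,\mathbf X_N]$. Since $\int r=0$, we have $\|T_N\|=\|r\|$ and, by (A.4), $\hat T_N=S_NB_Nr$. By (A.3),

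$$\|S_Nh-\hat T_N\|\le\|S_N(h-r)\|+C\|r-B_Nr\|\longrightarrow0.\tag{A.5}$$

Here the first term tends to zero by Corollary 1, because $h-r$ is additive and so has zero residual.

Corollary 1 also gives $\|S_Nh\|\to\|r\|$, and hence $\|\hat T_N\|\to\|r\|$. Conditional expectation is an orthogonal projection, so

$$\|T_N-\hat T_N\|^2=\|r\|^2-\|\hat T_N\|^2\longrightarrow0.$$

Together with (A.5), this proves (3). The classical central limit theorem applies to $T_N$ and gives the normal limit. ∎

## APPENDIX B: THE SECOND-ORDER TERM

Let $\Delta_k^N(y)$ be $g_k(F_k^{-1}(y))$ minus its average over the stratum containing $y$. Let $g_{kl}(x_k,x_l)=E[h(\mathbf X)\mid X_k=x_k,X_l=x_l]$. The following is theorem 3 of Stein (1987).

**Theorem 3.** *If $Eh^2<\infty$, then*

$$\begin{aligned}\operatorname{var}\bar h={}&N^{-1}\int r^2\,dF+N^{-1}\sum_k\int_0^1(\Delta_k^N)^2\\&+N^{-2}\sum_{k<l}\iint(g_{kl}-g_k-g_l+Eh)^2\,dF_k\,dF_l+o(N^{-2}).\end{aligned}$$

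*Proof.* Use the reductions and notation of Appendix A. Write $f_{kl}$ for the integral of $f$ over all coordinates except $k$ and $l$. Then $r_k=0$ and $r_{kl}=g_{kl}-g_k-g_l$.

With bars denoting sample means, $\bar h=\sum_k\bar g_k+\bar r$. The columns of $(X_{jk})$ are independent, and $\bar g_k$ depends only on column $k$. Given that column, $r(\mathbf X_j)$ has mean $r_k(X_{jk})=0$. So the $K+1$ summands are uncorrelated.

The mean $\bar g_k$ uses one independent uniform point from each stratum, so its variance is $N^{-1}\int(\Delta_k^N)^2$. By (2) applied to $r$, it remains to show that

$$N^2\operatorname{cov}(r(\mathbf X_1),r(\mathbf X_2))\to\sum_{k<l}\|r_{kl}\|^2.\tag{B.1}$$

Put $M=\sum_k1_{A_k}$ and $W=M-1_A$. Since every $r_k$ vanishes, $E[r(\mathbf U)r(\mathbf V)M]=0$. Thus (A.1), applied to $r$, gives

$$(1-q)\operatorname{cov}(r(\mathbf X_1),r(\mathbf X_2))=E[r(\mathbf U)r(\mathbf V)W].$$

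Given either $\mathbf U$ or $\mathbf V$, the count $M$ is binomial with parameters $K$ and $1/N$. Also,

$$0\le W\le\binom M2=\sum_{k<l}1_{A_k\cap A_l}.$$

As in (A.2), it follows that $N^2|E[f(\mathbf U)\phi(\mathbf V)W]|\le\binom K2\|f\|\,\|\phi\|$.

We have $W=\binom M2$ unless $M\ge3$, an event of probability $O(N^{-3})$. For continuous $f$, therefore,

$$N^2E[f(\mathbf U)f(\mathbf V)W]=\sum_{k<l}E[f_{kl}(U_k,U_l)f_{kl}(V_k,V_l)\mid A_k\cap A_l]+o(1)\longrightarrow\sum_{k<l}\|f_{kl}\|^2.$$

The uniform bound extends this limit to all $f\in L^2$, exactly as in the proof of Theorem 1. Taking $f=r$ proves (B.1). ∎
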